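# Exact Sampling of the Optimal Importance Density with the Optimal Number of Gaussian Flow Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian particle flow importance sampling moves each particle through a sequence of locally linearised updates and weights it by the Jacobian. Bunch and Godsill showed that the weights become proper as the step size tends to zero. For observation noise of scale $\sigma$, we show that their scheme can need at least order $1/\sigma$ steps before its bias is small. We keep their deterministic update, add a random energy threshold, and obtain exactly proper weights after finitely many steps for every twice continuously differentiable observation function. When the observation is a regular value and a mild growth condition holds, $\lceil\log_2\log_2(1/\sigma)\rceil$ steps suffice and the weights are bounded uniformly in $\sigma$. An early rejection rule then gives exact, unweighted posterior samples using $\log_2\log_2(1/\sigma)+O(1)$ model evaluations on average. We prove that no algorithm improves on this by more than an additive constant. In a filtering context, the method samples exactly from the optimal importance density.

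## 1 Introduction

A particle filter is only as good as its importance density. The optimal importance density (OID) is the law of the new state given the previous state and the new observation (Doucet et al., 2000). It is hardest to sample when the observation is accurate and nonlinear, because its mass then lies in a thin layer around a curved surface.

Particle flows reach this layer by introducing the likelihood gradually over an interval of pseudo-time (Daum and Huang, 2008; Reich, 2011). Bunch and Godsill (2014) linearise the model at the current particle, solve the resulting Gaussian flow over one step, and multiply the weight by the Jacobian of that step. Their Theorem 3.6 states that the particle is properly weighted in the limit of zero step size. It gives no rate and no bound on the weights. At a positive step size the update need not be invertible, and the weights are biased.

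Later work obtains exact weights from invertible maps. Li and Coates (2017) linearise along an auxiliary trajectory that does not depend on the sampled initial state, which makes the map affine. Heng et al. (2021) and Arbel et al. (2021) use other transport maps within sequential Monte Carlo. These results do not control the cost as the noise vanishes.

Robustness to small noise has been studied separately. Schillings et al. (2020) analyse Laplace importance sampling for posteriors that concentrate at a point. Implicit sampling (Chorin and Tu, 2009) and randomize-then-optimize (Bardsley et al., 2014) solve a nonlinear problem for each sample. For posteriors that concentrate on a manifold, Au et al. (2023) and Zhumekenov et al. (2025) use constrained Markov chains, while Zhumekenov et al. (2026) construct robust particle filters for linear observations.

Doubly logarithmic costs are familiar from Newton's method. They are of optimal order for finding a zero on average (Novak et al., 1995), and for sampling one-dimensional log-concave densities, as a function of the condition number (Chewi et al., 2022). They also appear as a step count for a kernel-based flow filter (Wang et al., 2026).

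In this paper we replace the limit in the theorem of Bunch and Godsill by an exact statement, and determine the number of steps it requires. The main result, Theorem 3.6 below, gives exact posterior samples at an expected cost of
$$\log_2\log_2(1/\sigma)+O(1)$$
evaluations of the observation function and its first two derivatives. The posterior may be multimodal, and the observation function may have critical points. Theorem 3.7 is a lower bound for all algorithms with the same leading term. To our knowledge, neither bound was previously available for this class of models. We treat the deterministic flow throughout, which is the version that Bunch and Godsill recommend.

Section 2 recalls the Gaussian flow and exhibits its bias. Section 3 contains the samplers and the lower bound, and Section 4 applies them to filtering. The longer proofs are in the appendices. The letter $C$ denotes a positive absolute constant that may change between occurrences.

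## 2 Importance Sampling and Gaussian Flows

### 2.1 Importance Sampling

**Model 2.1.** The prior is $\mathcal N(\bar x,\Sigma)$ on $\mathbb R^d$, and the likelihood is $\mathcal N(y\mid\psi(x),\sigma^2R)$ with $y\in\mathbb R^m$. The matrices $\Sigma$ and $R$ are positive definite, $\psi$ is twice continuously differentiable, and $0<\sigma\le 1/2$.

We work in standardised coordinates, with
$$f(x)=R^{-1/2}\big(\psi(\bar x+\Sigma^{1/2}x)-y\big),\qquad p(x)=\mathcal N(x\mid 0,I),\qquad l(x)=\mathcal N(f(x)\mid0,\sigma^2I).$$
The posterior is $\pi=pl/Z$, where $Z=\int pl$ is the predictive density of the standardised observation. A random pair $(X,w)$ with $w\ge0$ is *properly weighted* if $\mathbb E[w\phi(X)]=Z\pi(\phi)$ for all measurable $\phi\ge0$. One *evaluation* returns $f$ and its first two derivatives at a point.

We replace the pseudo-time $\lambda\in[0,1]$ by $s=\sqrt\lambda/\sigma$, which ends at $S=1/\sigma$. Define
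$$z_s(x)=(x,\,s f(x))\in\mathbb R^{d+m}.$$
Then $pl^\lambda\propto\exp(-|z_s|^2/2)$, and we call $|z_s|^2/2$ the *energy*. The same lifting of state and noise is used by Au et al. (2023).

### 2.2 The Gaussian Flow Update

Fix $x$, and write $H=Df(x)$. The linearisation $\hat f(\xi)=f(x)+H(\xi-x)$ gives Gaussian approximations with covariance and mean
$$P_s=(I+s^2H^TH)^{-1},\qquad \mu_s=x-P_s\big(x+s^2H^Tf(x)\big).$$
The deterministic update of Bunch and Godsill from $s$ to $t$ is
$$T_{s,t}(x)=\mu_t+M(x-\mu_s),\qquad M=(P_tP_s^{-1})^{1/2}.\tag{1}$$
It commutes with the standardisation. The map is $C^1$ in $x$, jointly continuous in $(t,x)$, and equal to the identity when $t=s$.

Take a grid $0=s_0<\dots<s_n=S$, and let $\Phi$ be the composition of the updates. Their sampler draws $x_0\sim p$ and returns $\Phi(x_0)$ with weight
$$w^\circ=\frac{(pl)(\Phi(x_0))}{p(x_0)}\,|\det D\Phi(x_0)|.$$
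By the area formula (Evans and Gariepy, 1992, §3.3),
$$\mathbb E\big[w^\circ\phi(\Phi(x_0))\big]=\int\phi(x)\,p(x)l(x)\;\#\Phi^{-1}(x)\,dx.\tag{2}$$
Proper weighting therefore requires almost every point to have exactly one preimage.

### 2.3 Bias at Finite Step Size

The limit of zero step size is not uniform in the noise level.

**Proposition 2.2.** *Let $d=m=1$ and $f(x)=x^2-1$. There are $\varepsilon,\sigma_0>0$ such that, for $\sigma\le\sigma_0$, every grid with at most $1/(40\sigma)$ steps gives $\mathbb E[w^\circ]\ge(1+\varepsilon)Z$.* For proof see Appendix B.

The extra preimages come from particles of high energy near the critical point of $f$, which a single step can throw onto the bulk of the posterior. This suggests discarding particles whose energy is too high.

## 3 Exact Sampling with Gaussian Flows

### 3.1 Behaviour of a Single Step

Discarding particles is safe only if the survivors still reach every point. The key fact is that a step of (1) cannot lower the energy, except through its linearisation error.

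Let $h(x)$ be the square root of the least eigenvalue of $HH^T$. Lipschitz constants of $Df$ refer to the Frobenius norm $\|\cdot\|_F$, and $\|\cdot\|$ is the operator norm.

**Lemma 3.1.** *Let $1\le s<t$ and $|z_s(x)|\le\rho$. Write $T=T_{s,t}$ and $\alpha=(1+t^2h(x)^2)^{1/2}$. Then*
$$|T(x)-x|\le \frac{3\rho(t-s)}{s\alpha}.\tag{3}$$
*Suppose that $Df$ is $K$-Lipschitz on a ball that contains $T(x)$ and has $x$ in its interior. Then*
$$|z_t(T(x))|\ge|z_s(x)|-\epsilon,\qquad \epsilon=\frac{4K\rho^2\,t(t-s)^2}{s^2\alpha^2},\tag{4}$$
$$DT(x)=M(I+E),\qquad \|E\|\le\frac{9K\rho\,t^2(t-s)}{s^2\alpha^2}.\tag{5}$$
*If also $h(x)\ge\kappa$ for some $\kappa\in(0,1]$, then*
$$|z_t(T(x))-z_s(x)|\le\epsilon+\frac{5\rho}{\kappa^2}\Big(\frac1s-\frac1t\Big),\qquad 0\le\log\big[(t/s)^m\det M\big]\le\frac{m}{2s^2\kappa^2}.\tag{6}$$
For proof see Appendix A.

### 3.2 Exact Weights

Let $K(\rho)\ge1$ be a Lipschitz constant of $Df$ on the ball $|x|\le\rho+1$.

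**Definition 3.2.** A grid $1\le s_0<\dots<s_n=S$, with $n\geq0$, is *admissible for the radius $\rho$* if there are numbers $\epsilon_k\ge0$ with $\sum_k\epsilon_k\le1$ and the following property. Whenever $k<n$, $|z_{s_k}(x)|\le\rho$ and $s_k<t\le s_{k+1}$,
$$|z_t(T_{s_k,t}(x))|\ge|z_{s_k}(x)|-\epsilon_k\qquad\text{and}\qquad\det DT_{s_k,t}(x)>0.$$

Admissible grids exist for every $\rho\geq1$. Divide an interval $[1,S']$ into equal steps of length $\ell\le1/(40K(\rho)\rho^2S')$, and call this a *fine grid*. Since $t\le2s$ and $\alpha\ge1$, Lemma 3.1 gives
$$|T(x)-x|\le1,\qquad \|E\|\le36K(\rho)\rho\ell<1,\qquad \sum_k\epsilon_k\le8K(\rho)\rho^2\ell S'\le1/5.$$
A fine grid with $S'=S$ is therefore admissible.

A fixed radius would lose the tails of the posterior. We choose it at random and reweight, as in the debiasing schemes of McLeish (2011) and Rhee and Glynn (2015). For $j\ge1$ put
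$$\rho_j=j\sqrt d+3,\qquad \Lambda_j(r)=\min\{1,(j\sqrt d+1-r)_+\},\qquad\chi_j=\Lambda_j-\Lambda_{j-1},$$
with $\Lambda_0=0$. The functions $\chi_j$ are non-negative and $1$-Lipschitz on $[0,\infty)$, and they sum to one. Each vanishes outside $[(j-1)\sqrt d,\ \rho_j-2]$.

Fix a positive density $q$, for example the prior, and an admissible grid for each $\rho_j$.

> **Algorithm 1 (weighted sample).**
> 1. Draw a level $j\ge1$ with probability $2^{-j}$, and draw $x_0\sim q$ independently.
> 2. On the grid for $\rho_j$, compute $x_{k+1}=T_{s_k,s_{k+1}}(x_k)$. Write $z_k=z_{s_k}(x_k)$ and $J_k=\prod_{i<k}\det DT_{s_i,s_{i+1}}(x_i)$.
> 3. If $|z_k|\ge\rho_j$ for some $0\le k\le n$, stop and return the current state with $w=0$.
> 4. Otherwise return $X=x_n$ with
> $$w=2^j\chi_j(|z_n|)\,\frac{p(x_n)l(x_n)}{q(x_0)}\,J_n.\tag{7}$$

**Theorem 3.3.** *For every instance of Model 2.1, the output of Algorithm 1 is properly weighted.*

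*Proof.* Fix $j$, and let $\rho=\rho_j$. The sets $\Omega_k=\{x:|z_{s_k}(x)|<\rho\}$ are open and bounded. We claim that each $x$ with $|z_S(x)|\le\rho-2$ is the end point of exactly one trajectory with $x_k\in\Omega_k$ for all $k$.

We argue backwards from $x_n=x$. Suppose that $x_{k+1}$ has been determined and satisfies
$$|z_{s_{k+1}}(x_{k+1})|\le\rho-2+\sum_{i>k}\epsilon_i<\rho-\epsilon_k.$$
Since $|z_s(\xi)|$ is non-decreasing in $s$, we have $x_{k+1}\in\Omega_k$. For $\xi\in\partial\Omega_k$ and $t\in[s_k,s_{k+1}]$, admissibility gives
$$|z_{s_{k+1}}(T_{s_k,t}(\xi))|\ge|z_t(T_{s_k,t}(\xi))|\ge\rho-\epsilon_k.$$
Hence the homotopy $t\mapsto T_{s_k,t}$, which starts at the identity, avoids $x_{k+1}$ on $\partial\Omega_k$.

By homotopy invariance, the Brouwer degree of $T_{s_k,s_{k+1}}$ on $\Omega_k$ at $x_{k+1}$ is one. At a regular value, the degree is the sum of the signs of the Jacobian over the preimages (Deimling, 1985, Chapter 1). All these signs are positive, so there is exactly one preimage $x_k\in\Omega_k$. Admissibility gives $|z_{s_k}(x_k)|\le\rho-2+\sum_{i\ge k}\epsilon_i$, which proves the claim by induction.

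The surviving initial states form an open set, on which $x_0\mapsto x_n$ is $C^1$ with Jacobian $J_n>0$. By the area formula and the claim, level $j$ contributes $\int\chi_j(|z_S|)\,\phi\,pl$ to $\mathbb E[w\phi(X)]$. Summing over $j$ gives $Z\pi(\phi)$. ∎

Discarding trajectories to secure invertibility is reminiscent of the reverse projection check of Zappa et al. (2018). Here no reverse computation is needed.

### 3.3 Step Size Selection

A fine grid on $[1,S]$ has order $\sigma^{-2}$ steps. Far longer steps are possible where $Df$ has full rank.

**Assumption 3.4.** We have $m\le d$, and there are numbers $\kappa(\rho)\in(0,1]$ such that
$$\max\{|f(x)|,h(x)\}\ge\kappa(\rho)\quad\text{for }|x|\le\rho.$$
The ratio $\Gamma(\rho)=K(\rho)/\kappa(\rho)^2$ satisfies $\log\Gamma(\rho)=o(\rho^2)$ as $\rho\to\infty$.

By compactness, such numbers $\kappa(\rho)$ exist exactly when $y$ is a regular value of $\psi$. Nothing is assumed about the rank of $Df$ away from the surface $f=0$.

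The assumption holds for every polynomial $\psi$ with $m\le d$ and every regular value $y$, and so for almost every $y$ by Sard's theorem. Indeed, $1/\max\{|f|,h\}$ is then a continuous semi-algebraic function on $\mathbb R^d$, and such functions have polynomial growth (Bochnak et al., 1998, Proposition 2.6.2).

The *fast grid* of level $j$ is
$$c_j=40\,\Gamma(\rho_j)\rho_j^3,\qquad s_k=\min\{S,\ c_j2^{2^k+k}\},\tag{8}$$
stopped at the first index $n$ with $s_n=S$. The part of the likelihood before $s_0$ is absorbed by the weight. Write $\theta_k=2^{-k}$.

**Lemma 3.5.** *Let Assumption 3.4 hold, and consider the fast grid for $\rho=\rho_j$. If $k<n$, $s=s_k<t\le s_{k+1}$ and $|z_s(x)|\le\rho$, then $\det DT_{s,t}(x)>0$ and*
$$|z_t(T_{s,t}(x))-z_s(x)|\le\frac{\theta_k}{4\rho},\qquad\Big|\log\big[(t/s)^m\det DT_{s,t}(x)\big]\Big|\le\theta_k.\tag{9}$$
*In particular, the grid is admissible, with $\sum_k\epsilon_k\le1/8$.*

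*Proof.* Write $c,\kappa,\Gamma$ for the constants at radius $\rho$. We have $\rho\ge4$, $\rho^2\ge d\ge m$, $s\ge2c/\theta_k$ and $t/s^2\le2\theta_k/c$.

Since $|f(x)|\le\rho/s<\kappa$, the assumption gives $h(x)\ge\kappa$, and so $\alpha\ge\kappa t$. By (3), $|T_{s,t}(x)-x|\le3\rho/(\kappa s)\le1$, so the rest of Lemma 3.1 applies with $K=K(\rho)$. It gives
$$\epsilon\le\frac{4\Gamma\rho^2t}{s^2}\le\frac{\theta_k}{5\rho},\qquad\frac{5\rho}{\kappa^2s}\le\frac{\theta_k}{64\rho},\qquad\|E\|\le\frac{9\Gamma\rho t}{s^2}\le\frac{\theta_k}{2\rho^2}.$$
The first bound in (9) now follows from (6). For the second, $\det(I+E)>0$ and
$$|\log\det(I+E)|\le \frac{d\|E\|}{1-\|E\|}\le\frac{16}{31}\theta_k,\qquad\frac{m}{2s^2\kappa^2}\le\frac{\theta_k}4.\qquad∎$$

### 3.4 Exact Samples by Early Rejection

From now on we use the fast grids and $q=\mathcal N(0,\tau^2I)$, with $\tau^2=1+1/d$. We will show that the weights never exceed
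$$\bar w=e^3\sup_{j\ge1}\ 2^jc_j^m\,e^{-(j-1)^2/4}.\tag{10}$$
This number is finite under Assumption 3.4 and does not depend on $\sigma$.

Ordinary rejection sampling would multiply the number of steps by $\bar w/Z$. To make this cost additive, we predict the final weight during the flow and abandon a trial once it can no longer be accepted. This is a version of the series method (Devroye, 1986, Chapter IV). Define
$$V_k=2^j(2\pi)^{-m/2}\tau^d\,s_k^mJ_k\exp\Big(\frac{|x_0|^2}{2\tau^2}-\frac{|z_k|^2}2\Big),$$
$$W_k=e^{3\theta_k}V_k\,\max\Big\{\chi_j(r):r\ge0,\ \big|r-|z_k|\big|\le\frac{\theta_k}{2\rho_j}\Big\}.$$
Both are available after $k$ steps. For a surviving particle, (7) reads $w=\chi_j(|z_n|)V_n$.

> **Algorithm 2 (exact sample).** Repeat the following trial until a state is returned.
> 1. Draw $j$ and $x_0$ as in Algorithm 1, and an independent uniform variable $U$ on $(0,1)$.
> 2. Abandon the trial if $|z_0|\ge\rho_j-1$.
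> 3. For $k=0,\dots,n-1$, abandon the trial if $U\bar w>W_k$, and otherwise advance to $x_{k+1}$.
> 4. Return $x_n$ if $U\bar w\le w$.

**Theorem 3.6.** *Let Assumption 3.4 hold. For every $\sigma\in(0,1/2]$:*

*(a) Algorithm 1 is properly weighted, takes at most $\lceil\log_2\log_2(1/\sigma)\rceil$ steps, and has $0\le w\le\bar w$.*

*(b) The output of Algorithm 2 has law exactly $\pi$. Its expected number of evaluations, counting all trials, is at most*
$$\log_2\log_2(1/\sigma)+C\,\bar w/Z.$$

*(c) If $\psi(x)=y$ has a solution, then $\bar w/Z$ is bounded uniformly in $\sigma$. If $\Gamma$ is constant, then $\bar w\le\big(C\,\Gamma\,(dm)^{3/2}\big)^m$.*

For proof see Appendix C.

Part (a) gives $\mathbb E[w^2]\le\bar wZ$, so the limiting effective sample size is at least a fraction $Z/\bar w$ of the number of particles. For fixed $m$ and constant $\Gamma$, the bound on $\bar w$ is polynomial in the state dimension. The model of Proposition 2.2 satisfies the assumption with $K=2$ and $\kappa=1/2$.

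One may prefer to run the flow from the beginning of pseudo-time. For finitely many levels, the fast grid can be preceded by a fine grid on $[1,s_0]$. The combined grid is admissible, since $1/5+1/8<1$. The number of added steps is bounded independently of $\sigma$, each has Jacobian at most $2^d$, and $q$ is bounded below on $|x_0|<\rho_j$. Part (a) therefore persists, with a larger weight bound and $O(1)$ further steps.

### 3.5 Optimality

Consider any randomised algorithm that learns about $f$ only through adaptively chosen evaluations. It may know $\sigma$ and the class to which $f$ belongs, and we allow an evaluation to return derivatives of all orders.

**Theorem 3.7.** *For all $1\le m\le d$ there is a class $\mathcal F$ of smooth functions, with $K=1$, $\kappa=1/2$ and $Z\ge C^{-m}$, for which the following hold at every $\sigma\in(0,1/2]$.*

*(a) An algorithm that samples exactly from $\pi$ for all $f\in\mathcal F$ makes at least $\log_2\log_2(1/\sigma)-C$ evaluations on average for some $f\in\mathcal F$.*

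*(b) Suppose that an algorithm always makes at most $N$ evaluations. If its output is within total variation distance $1/2$ of $\pi$ for all $f\in\mathcal F$, then $N\ge\log_2\log_2(1/\sigma)-C$. If its output is properly weighted with $\mathbb E[w^2]\le\nu Z^2$ for all $f\in\mathcal F$, then $N\ge\log_2\log_2(1/\sigma)-\log_2\nu-C$.*

For proof see Appendix D.

For fixed dimensions, Algorithms 1 and 2 are thus both optimal on this class up to an additive constant.

## 4 Applications in Particle Filtering

Consider a state space model with transition density $\mathcal N(F(x'),\Sigma)$ and the observation density of Model 2.1. Given a previous state $x^{(i)}$, the OID $\pi_i$ is the posterior of Model 2.1 with $\bar x=F(x^{(i)})$. Let $Z_i$ be its normalising constant.

Algorithm 1 supplies a proposal and an exact incremental weight for a standard particle filter. Algorithm 2 does more. It implements the fully adapted filter (Pitt and Shephard, 1999) without computing any $Z_i$, by rejecting the ancestor and the state jointly as in Künsch (2005).

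**Corollary 4.1.** *Suppose that $x\mapsto R^{-1/2}(\psi(\Sigma^{1/2}x)-y)$ satisfies Assumption 3.4 with constant $K$ and $\kappa$. Given $N$ equally weighted particles, begin each trial of Algorithm 2 by choosing an ancestor $i$ uniformly. Then the returned pair has law proportional to $Z_i\,\pi_i(dx)$. The expected number of evaluations is at most $\log_2\log_2(1/\sigma)+C\bar w/\bar Z$, where $\bar Z=N^{-1}\sum_iZ_i$.*

*Proof.* Changing the ancestor translates the argument of $f$, so $K$, $\kappa$ and $\bar w$ are the same for all $i$. A trial returns $(i,dx)$ with probability $Z_i\pi_i(dx)/(N\bar w)$. Average the cost bound (16) for one trial over $i$, and divide by the acceptance probability $\bar Z/\bar w$. ∎

## 5 Discussion and Conclusions

We have shown that the Gaussian flow update yields exact samples from the OID, at a cost that is optimal in the noise level up to an additive constant. The differences from the closest earlier results are as follows.

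- Bunch and Godsill (2014) obtain proper weights in a limit. Theorem 3.3 obtains them after finitely many steps of the same deterministic update. On the example of Proposition 2.2, the number of steps falls from at least order $1/\sigma$ to $\log_2\log_2(1/\sigma)+O(1)$.
- Li and Coates (2017) obtain exact weights by detaching the linearisation from the particle. We retain the linearisation at the particle, which is the source of the quadratic convergence, and we also bound the weights.
- Chewi et al. (2022) determine the order of the cost for one-dimensional log-concave targets. Our bounds concern curved, possibly multimodal posteriors in any dimension, and they identify the leading constant.

The results have limitations. The algorithms need valid bounds $K(\rho)$ and $\kappa(\rho)$, and we assume exact arithmetic. The constants in (8) are conservative, so the benefit is proved for small noise, and we report no simulations. The bound on the additive term grows at least exponentially with $m$, and we do not claim that it is sharp. Theorem 3.6 does not cover critical values of $\psi$.

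We have not treated the stochastic flow of Bunch and Godsill, which has a diffusion parameter $\gamma>0$. Its weights are unbounded even for a linear model. There, the standardised initial and final states $\xi_0,\xi_1$ are standard Gaussian with correlation $e^{-\gamma/2}$, and their weight is
$$w/Z=e^{-\gamma d/2}\exp\big\{(|\xi_0|^2-|\xi_1|^2)/2\big\}.$$
An analogue of Theorem 3.6 for $\gamma>0$ would therefore need different weights.

## Appendix A. A Single Step: Proof of Lemma 3.1

**Scalar form.** Write $f=f(x)$ and $\delta=t^2-s^2$. From (1),
$$\Delta:=T(x)-x=Ax-Bf,\qquad A=(P_sP_t)^{1/2}-P_t,\qquad B=\big(t^2P_t-s^2(P_sP_t)^{1/2}\big)H^T.$$
Let $\alpha_s=\alpha_s(v)=(1+s^2v^2)^{1/2}$. In the singular bases of $H$, at a singular value $v$, the matrices $M$, $A$ and $B$ act as $\alpha_s/\alpha_t$,
$$a(v)=\frac{\delta v^2}{\alpha_s\alpha_t^2(\alpha_s+\alpha_t)},\qquad b(v)=\frac{\delta v\,(1+\alpha_s\alpha_t)}{\alpha_s\alpha_t^2(\alpha_s+\alpha_t)},\tag{11}$$
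respectively. These formulae also hold for $s=0$. They satisfy
$$1+a-vb=\alpha_s/\alpha_t,\qquad\text{that is,}\qquad I+A-BH=M.\tag{12}$$
Let $v>0$. Using $\alpha_s\ge1$, $tv\le\alpha_t$ and $\delta\le2t(t-s)$, we find
$$\max\{ta(v),b(v)\}\le\frac{\delta v}{\alpha_t^2}\le\frac{2t(t-s)v}{\alpha_t^2}\le\frac{2(t-s)}{\alpha_t}.\tag{13}$$
All singular values of $H$ are at least $h(x)$, and $|x|+s|f|\le\sqrt2\rho$. Hence
$$|\Delta|\le\frac{2(t-s)}\alpha\Big(\frac{|x|}t+|f|\Big)\le\frac{2\sqrt2\,\rho(t-s)}{s\alpha},\tag{14}$$
which gives (3).

**Energy.** Put $\hat z_s(\xi)=(\xi,s\hat f(\xi))$. Completing the square gives
$$|\hat z_s(\xi)|^2=|P_s^{-1/2}(\xi-\mu_s)|^2+\min_{\xi'}|\hat z_s(\xi')|^2.$$
The update (1) preserves the first term, and the second is non-decreasing in $s$. Therefore $|\hat z_t(T(x))|\ge|\hat z_s(x)|=|z_s(x)|$. By Taylor's theorem and (14),
$$|z_t(T(x))-\hat z_t(T(x))|\le tK|\Delta|^2/2\le\epsilon.\tag{15}$$
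This proves (4).

**Jacobian.** Each of $\alpha_s$, $\alpha_t$ and $\alpha_s+\alpha_t$ has logarithmic derivative $v\,\partial_v\log(\cdot)$ in $[0,1]$, and that of $1+\alpha_s\alpha_t$ lies in $[0,2]$. So (11) gives $|a'|\le2a/v$ and $|b'|\le3b/v$ for $v>0$.

Fix $h_0\ge0$, and put $\omega=2t(t-s)/\alpha_t(h_0)^2$. By (13), the functions $ta$ and $b$ are Lipschitz on $\{0\}\cup\{|v|\ge h_0\}$, with constants $2\omega$ and $3\omega$. On each half-line this follows from the derivative bounds. For other pairs of points it follows from $t|a(v)|,|b(v)|\le\omega|v|$.

If a function $g$ is $L$-Lipschitz on the union of the spectra of two symmetric matrices $Y,Y'$, then $\|g(Y)-g(Y')\|_F\le L\|Y-Y'\|_F$. Indeed, in terms of their eigenpairs, the square of the left side is $\sum_{i,k}(g(\lambda_i)-g(\lambda'_k))^2\langle u_i,u'_k\rangle^2$. We apply this to
$$Y=\begin{pmatrix}0&H^T\\H&0\end{pmatrix}$$
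and to the matrix $Y'$ formed at a nearby point $x'$, with $h_0=\min\{h(x),h(x')\}$.

Since $a$ is even and $b$ is odd, $A$ is the upper left block of $a(Y)$, while $B$ and $B^T$ are the off-diagonal blocks of $b(Y)$. Also $\|Y-Y'\|_F\le\sqrt2K|x-x'|$. Thus
$$t\|A-A'\|\le3\omega K|x-x'|,\qquad\|B-B'\|\le3\omega K|x-x'|.$$
Let $x'\to x$, so that $\omega\to2t(t-s)/\alpha^2$. By (12), $DT(x)-M$ consists of the terms in which $A$ and $B$ are differentiated. Hence
$$\|DT(x)-M\|\le3\omega K\Big(\frac{|x|}t+|f|\Big)\le\frac{9K\rho\,t(t-s)}{s\alpha^2}.$$
Since $\|M^{-1}\|\le t/s$, this proves (5).

**Full rank.** Suppose that $h(x)\ge\kappa$, and put $\zeta=1/s-1/t$. By (14), $|\Delta|\le2\sqrt2\rho\zeta/\kappa$. The second component of $\hat z_t(T(x))-z_s(x)$ is
$$tHAx+\big[(t/s)(I-HB)-I\big]\,sf.$$
From $\alpha_s\ge sv$ and $\alpha_t\ge tv$ we obtain
$$tva\le\frac\zeta v,\qquad\frac ts\,a\le\frac\zeta{sv^2},\qquad0\le\frac{t\alpha_s}{s\alpha_t}-1=\frac{\delta}{s\alpha_t(t\alpha_s+s\alpha_t)}\le\frac\zeta{sv^2}.$$
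By (12), the eigenvalues of the matrix in square brackets are $(t\alpha_s/(s\alpha_t)-1)-(t/s)a$, at the $m$ singular values $v\ge\kappa$. The second component therefore has norm at most $\kappa^{-2}\zeta(|x|+s|f|)\le\sqrt2\rho\zeta/\kappa^2$. Adding the bound on $|\Delta|$ and (15) gives the first part of (6).

Finally, $(t/s)^m\det M$ is the product of $t\alpha_s/(s\alpha_t)$ over the $m$ singular values, and
$$\Big(\frac{t\alpha_s}{s\alpha_t}\Big)^2=\frac{s^{-2}+v^2}{t^{-2}+v^2}\in\Big[1,\ 1+\frac1{s^2\kappa^2}\Big].$$
This gives the second part. ∎

## Appendix B. Bias at Finite Step Size: Proof of Proposition 2.2

Here each step is the odd continuous map
$$T(x)=x+a(2x)x-b(2x)(x^2-1).$$
By (12), $0\le vb(v)\le1+a(v)$, so $T(x)\ge x/2$ for $x>0$. Every step is therefore onto, and $\#\Phi^{-1}\ge1$ everywhere.

The steps that end after $S/2$ have total length at least $S/2$. Since $n\le S/40$, one of them, say from $s$ to $t$, has $t-s\ge20$. For this step, (11) gives $b(1/t)\ge(t-s)/4\ge5$ and $a(2)\le1/(2t)$. Hence
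$$T(0)=0,\qquad T\big(1/(2t)\big)\ge4,\qquad T(1)\le1+1/(2t).$$
Each point of $I=[1+1/t,\,1+2/t]$ thus has one preimage in $(0,1/(2t))$ and another in $(1,\infty)$.

At the end points of $I$, the values of $tf$ are $2+O(\sigma)$ and $4+O(\sigma)$, and $|z_t|\le5$. Consider a later step, from $s'>S/2$ to $t'$. For small $\sigma$, the bound $|z_{s'}|\le6$ implies $h\ge1$. By (6), the step then changes $z$ by at most $C(t'-s')/s'^2$.

These changes sum to at most $C\sigma$, so by induction the bound $|z|\le6$ persists along both trajectories. By continuity, the image of $I$ at time $S$ contains
$$\{x>0:\ 5/2\le Sf(x)\le7/2\}.$$
On this set $\#\Phi^{-1}\ge2$. As $\sigma\to0$, its posterior probability tends to half the standard normal probability of $[5/2,7/2]$. The result follows from (2). ∎

## Appendix C. Exact Sampling: Proof of Theorem 3.6

Fix a level $j$, and write $\rho=\rho_j$. For a surviving particle, summing (9) gives
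$$|z_n-z_k|\le\frac{\theta_k}{2\rho},\qquad\Big|\log\frac{s_n^mJ_n}{s_k^mJ_k}\Big|\le2\theta_k.$$
Since $|z_k|,|z_n|<\rho$, it follows that $|\log(V_n/V_k)|\le3\theta_k$.

**Part (a).** Proper weighting follows from Theorem 3.3 and Lemma 3.5. The grid (8) has reached $S$ once $2^k\ge\log_2S$, so $n\le\bar n:=\lceil\log_2\log_2S\rceil$.

Taking $k=0$ above gives $S^mJ_n\le e^2(2c_j)^m$ and $|x_0|^2\le|z_0|^2\le|z_n|^2+1$. We also have $\tau^d\le e^{1/2}$, $2^m(2\pi)^{-m/2}\le1$ and $1-\tau^{-2}\ge1/(2d)$. Therefore
$$V_n\le e^3\,2^jc_j^m\exp\big(-|z_n|^2/(4d)\big).$$
If $\chi_j(|z_n|)>0$, then $|z_n|^2\ge(j-1)^2d$. Hence $w\le\bar w$.

**Part (b).** If $|z_0|\ge\rho-1$, then either the particle is discarded in Algorithm 1 or $|z_n|>\rho-2$. In both cases $w=0$. If $|z_0|<\rho-1$, then (9) shows by induction that the particle survives. In that case the estimates above give, for $k<n$,
$$w\le W_k\le e^{6\theta_k}V_n\max\big\{\chi_j(r):r\geq0,\ \big|r-|z_n|\big|\le\theta_k/\rho\big\}.$$
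So, apart from an event of probability zero, a trial is accepted exactly when $U\bar w\le w$. By part (a), this has probability $Z/\bar w$, and the accepted state has law $\pi$.

If $W_k>0$, then $|z_n|\ge(j-1)\sqrt d-1/\rho$. It follows that $|z_n|^2\ge(j-1)^2d-2$, and hence $V_n\le2\bar w$. Since $\chi_j$ is $1$-Lipschitz and at most one,
$$W_k-w\le2\bar w\big(e^{6\theta_k}-1+e^{6\theta_k}\theta_k\big)\le4e^6\,\bar w\,\theta_k.$$
If $W_k=0$, then $w=0$ and the same bound holds.

A trial makes one evaluation at $x_0$. It makes a further one at $x_{k+1}$ only if $|z_0|<\rho-1$ and $U\bar w\le W_k$. In that event, either the trial is accepted or $w<U\bar w\le W_k$. Given $(j,x_0)$, the second possibility has probability at most $4e^6\theta_k$. The expected number of evaluations in one trial is therefore at most
$$1+\bar n\,Z/\bar w+8e^6.\tag{16}$$
The trials are independent and identically distributed, and their number is a stopping time with mean $\bar w/Z\ge1$. By Wald's identity, the expected total is at most $\bar n+(1+8e^6)\bar w/Z$.

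**Part (c).** Near a zero of $f$, the components of $f$ can be completed to a system of local coordinates. Integrating over the remaining coordinates gives
$$Z\ge\varepsilon\int_{|u|\le\varepsilon}\mathcal N(u\mid0,\sigma^2I)\,du$$
for some $\varepsilon>0$ independent of $\sigma$. The right side is bounded below for $\sigma\le1/2$.

For constant $\Gamma$, we have $c_j\le2560\,\Gamma j^3d^{3/2}$. The bound on $\bar w$ then follows from $2^je^{-(j-1)^2/4}\le Ce^{-j^2/8}$ and $j^{3m}e^{-j^2/8}\le(12m)^{3m/2}$. ∎

## Appendix D. Optimality: Proof of Theorem 3.7

We hide a zero behind a sequence of nested perturbations, in the manner of lower bounds for zero finding.

**The class.** Fix a smooth function $\beta:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and has support in $(-1,1)$. Let $D\ge1$ bound $|\beta'|$ and $|\beta''|$. Set $\delta_0=1$ and
$$\ell_k=2^{-k-2}\delta_k^2/D,\qquad\delta_{k+1}=2^{-k-2}\ell_k.$$
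Given $u_k\in[-\ell_k,\ell_k]$, put $\xi_0=0$, $\xi_{k+1}=\xi_k+u_k$ and $I_k=[\xi_k-\delta_k,\xi_k+\delta_k]$. Each $I_{k+1}$ lies in the middle half of $I_k$. For $n\ge0$, define
$$g_n(v)=v-\sum_{k<n}u_k\,\beta\Big(\frac{v-\xi_k}{\delta_k}\Big).$$
Then $|g_n''|\le1/2$, $|g_n'-1|\le1/2$ and $|\xi_n|\le1/2$. On $I_n$ we have $g_n(v)=v-\xi_n$.

Let $\mathcal F$ consist of all the functions $f(x)=(g_n(x_1),x_2,\dots,x_m)$, where subscripts on $x$ now denote coordinates. They satisfy Assumption 3.4 with $K=1$ and $\kappa=1/2$.

The posterior factorises over the coordinates. The substitution $u=g_n(x_1)$ shows that the first factor of $Z$ is at least $1/C$, and the other $m-1$ factors equal $\{2\pi(1+\sigma^2)\}^{-1/2}$. So $Z\ge C^{-m}$. The same substitution and Chebyshev's inequality give
$$\pi(G)\ge1-C\sigma,\qquad G=\{x:|g_n(x_1)|\le\sqrt\sigma\}.\tag{17}$$

By enlarging $C$ in the theorem, we may assume that $\sigma$ is small. Let $n$ be the largest index with $\delta_n\ge2\sqrt\sigma$. The recursion
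$$\log_2(1/\delta_{k+1})=2\log_2(1/\delta_k)+2k+4+\log_2D$$
gives $k\le\log_2(1/\delta_k)\le C2^k$. Hence
$$\log_2\log_2(1/\sigma)-C\le n\le\log_2(1/\sigma).$$
Since $|g_n(v)|\ge|v-\xi_n|/2$, every $x\in G$ has $x_1\in I_n$.

**Progress of an algorithm.** Draw the $u_k$ independently and uniformly. Let $N$ be the number of evaluations, and count the output $X$ as query number $N+1$. Let $t_k$ be the index of the first query whose first coordinate lies in $I_k$, with $t_k=\infty$ if there is none. These indices are non-decreasing in $k$.

Let $k<n$. Outside $I_k$, the function $g_n$ and all its derivatives agree with those of $g_k$. So $t_k$ and the location of query $t_k$ are determined by $u_0,\dots,u_{k-1}$ and the randomness of the algorithm. In particular, they are independent of $u_k$. Therefore
$$\mathbb P(t_{k+1}=t_k<\infty)\le\delta_{k+1}/\ell_k=2^{-k-2}.$$
Let $L$ be the number of $k<n$ for which this event occurs. Then $\mathbb E[L]\le1/2$. If $L\ge r\ge1$, the event occurs for some $k\ge r-1$, so $\mathbb P(L\ge r)\le2^{-r}$.

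On the event $X\in G$ we have $N+1\ge t_n\ge1+n-L$. Suppose that $\mathbb P(X\in G)\ge\eta$ for every $f$ under consideration. Averaging over $f$ gives
$$\mathbb E[N]\ge\eta n-1/2.\tag{18}$$
If the algorithm never makes more than $N_0$ evaluations, then $\eta\le\mathbb P(L\ge n-N_0)\le2^{-(n-N_0)}$, and so
$$N_0\ge n-\log_2(1/\eta).\tag{19}$$

**Conclusion.** For an exact sampler, (17) allows $\eta=1-C\sigma$. Since $n\sigma\le1$, part (a) follows from (18).

For small $\sigma$ we have $\pi(G)\ge3/4$. A sampler within total variation distance $1/2$ then allows $\eta=1/4$. For a properly weighted sampler, the Cauchy–Schwarz inequality gives
$$Z^2\pi(G)^2=\mathbb E[w1_G(X)]^2\le\nu Z^2\,\mathbb P(X\in G),$$
which allows $\eta=9/(16\nu)$. Part (b) follows from (19). ∎
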